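# Reinforcement Learning from Mostly Poisoned Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning from corrupted data faces two barriers: an error floor proportional to the corruption level, and the impossibility of adapting to that level when it is unknown. We determine what remains of these barriers when the learner can also run $n$ clean episodes, in an MDP that may be exponentially hard to explore. The adversary inspects $N$ clean tuples. It may rewrite every reward and next state, delete $\epsilon N$ tuples, and insert new ones until the dataset has size $N/\alpha$. For model classes of log-cardinality $d$, horizon $H$ and single-policy concentrability $C$, we show that the minimax suboptimality is

$$\tilde\Theta\left(\min\left\{H,\;\; CH^2\epsilon+CH^2\sqrt{\frac{d}{\alpha N}}+\sqrt{\frac{CH^3d}{\alpha n}}\right\}\right)$$

whenever $\alpha\le1/2$ and $d$ is at least polylogarithmic. Thus only deletions cause a floor. The upper-bound needs no knowledge of $\alpha,\epsilon,C$, and no bound on Bellman rank, eluder dimension, coverability or the number of actions. Against an oblivious adversary the middle term becomes $CH^2d/N$, so inspecting the data gives the adversary a quadratic advantage. We also give a model-free algorithm, and show that Bellman completeness alone is not enough.

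## 1 Introduction

Logged data is most valuable when exploration is hard. A learner acting alone may need exponentially many episodes to find a good policy, while a modest clean dataset covering that policy is enough to compete with it (Uehara and Sun, 2022). But logs can be tampered with. Zhang et al. (2021a) showed that altering the rewards of an $\epsilon$ fraction of the tuples forces an error proportional to $\epsilon$, amplified by the lack of coverage. They also showed that, under partial coverage, no offline algorithm adapts to an unknown $\epsilon$. Later work treats general function classes, model classes and sparse linear MDPs (Ye et al., 2023, 2024; Tran et al., 2026). All of these offline guarantees have an error floor, and none applies when most of the data is fake.

Zhang et al. (2021a) trace their impossibility result to the learner's inability to try out a policy. This suggests granting it some trusted episodes, as in the semi-verified model of Charikar et al. (2017). Existing theory does not say what such episodes can achieve. Online and hybrid RL algorithms typically assume that the MDP can be explored from scratch, through low bilinear rank or coverability, and the hybrid ones trust their data (Song et al., 2023; Xie et al., 2023; Amortila et al., 2024). Other methods need to reset to a covering distribution or run an exploration policy (Kakade and Langford, 2002; Ross and Bagnell, 2012; Zhang et al., 2021b). Song et al. (2024) use state-only logs, but their algorithm assumes that a policy generated them. A poisoned log offers none of this: most of its states may be unreachable, and its directions to the others may be false. We therefore ask:

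*If an MDP is too hard to explore and its offline data is mostly poisoned, can the two sources together still yield a near-optimal policy, and at what rate?*

Our contributions are the following.

1. We give an algorithm for arbitrary finite model classes that attains the rate in the abstract (Theorem 3.2). Insertions and rewritten labels leave no error floor, even if they make up 99% of the data.
2. We prove that each of the three terms is necessary, up to the square root of a logarithm (Theorem 3.1).
3. We show that adapting to unknown contamination and coverage costs only a logarithmic factor (Theorem 3.3).
4. We find the minimax rate against an oblivious adversary, which is polynomially better (Theorem 3.4).
5. We give a model-free algorithm with polynomial sample complexity for classes containing all Bellman backups (Theorem 3.5). Under Bellman completeness alone, exponentially many episodes are needed (Theorem 3.6).

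The guiding principle is to be optimistic *on the dataset*. The data is used only to decide where the learner must not underestimate values. Optimism everywhere would cost an eluder dimension. Optimism on average over one distribution turns out to cost no dimension at all.

## 2 Preliminaries

**Environment.** We consider an episodic MDP with horizon $H$, countable state spaces $\mathcal S_h$, a finite action set $\mathcal A$, rewards in a countable subset of $[0,1]$, and an unknown initial distribution. We call $x=(h,s,a)$ an *input* and $(r,s')$ its *label*. At step $h$ the label has law $M_h^*(\cdot\mid x)$. For kernels $M,M'$, write

$$(\mathbb B^MV)(x)=\mathbb E_{(r,s')\sim M(\cdot\mid x)}[r+V(s')],\qquad \Delta_x(M,M')=\mathrm{TV}\big(M(\cdot\mid x),M'(\cdot\mid x)\big),$$

and let $\mathbb B_h=\mathbb B^{M_h^*}$. If $V^\pi$ is the expected return of $\pi$, its suboptimality against a comparator $\tilde\pi$ is $\mathrm{SubOpt}(\pi,\tilde\pi)=V^{\tilde\pi}-V^\pi$. We write $\nu[g]$ for the mean of $g$ under $\nu$, and $y_+=\max(y,0)$. The symbols $O$ and $\lesssim$ hide absolute constants.

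**Assumption 2.1 (Model class).** The learner knows finite classes $\mathcal M_h\ni M_h^*$ and a number $d\ge1$ with $\sum_h\log|\mathcal M_h|\le d$.

This assumption does not make online learning tractable. A bandit with $e^d$ arms, of which one pays, satisfies it.

**Clean data collection.** The clean dataset consists of $N$ independent tuples $(\tilde x_i,\tilde r_i,\tilde s_i')$. The inputs are drawn from an unknown distribution $\nu$ and the labels from the MDP.

**Assumption 2.2 (Single-policy concentrability).** The comparator satisfies $\frac1H\Pr^{\tilde\pi}(s_h=s,a_h=a)\le C\,\nu(h,s,a)$ for all inputs.

Summing over inputs gives $C\ge1$. In a tabular MDP, the smallest such $C$ is the relative condition number used by Zhang et al. (2021a).

**Contamination model.**

**Assumption 2.3 ($(\alpha,\epsilon)$-contamination).** Let $\alpha\in(0,1]$ and $\epsilon\in[0,1)$. An adversary who knows the MDP inspects the clean dataset. It deletes at most $\epsilon N$ tuples, rewrites the labels of any of the others, and inserts arbitrary tuples. The learner receives the resulting multiset $D$, which must satisfy $|D|\le N/\alpha$.

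Replacing an $\epsilon$ fraction of the tuples is a special case with $\alpha=1$. Corrupting only rewards and next states, in any amount, is the case $\alpha=1$, $\epsilon=0$.

**Online access.** After receiving $D$, the learner runs $n$ uncorrupted episodes from the initial distribution and outputs $\hat\pi$. It cannot reset to states in $D$.

## 3 Algorithms and Main Results

Algorithm 1 keeps a distribution $q_h$ over each class. It plans in the average model, with a bonus for disagreement between models. Online episodes lower the weight of models that predict badly. Occasionally the algorithm draws an offline input, which we call an *anchor*, and raises the weight of models that are outliers there. It never reads an offline label.

---

**Algorithm 1** Anchored Value Iteration

**Input:** dataset $D$, budget $n$, integer $K$ with $1\le K\le n/d$.

Let $\rho$ be the empirical distribution of the inputs in $D$. Let $\beta=Kd/n$, and let $q_h$ be uniform on $\mathcal M_h$. For $t=1,\dots,n$:

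1. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, set
$$\Gamma_h(x)=HK\,\mathbb E_{M,M'\sim q_h}\big[\Delta_x(M,M')^2\big],$$
$$\hat Q_h(x)=\min\Big\{H-h+1,\ \mathbb E_{M\sim q_h}(\mathbb B^M\hat V_{h+1})(x)+\Gamma_h(x)\Big\},$$
and $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
2. Run the greedy policy $\pi_t$ and observe $(x_h,r_h,s_{h+1})_{h\le H}$.
3. Set $g_h\equiv0$ for all $h$. With probability $\beta$, draw an anchor $z\sim\rho$. If $z$ belongs to step $h$, draw $M_0,\dots,M_K\sim q_h$ independently and set
$$g_h(M)=\Big(\Delta_z(M,M_0)-\sum_{j=1}^K\Delta_z(M_j,M_0)^2\Big)_+ .$$
4. For every $h$, update $q_h(M)\propto q_h(M)\,\big(1+g_h(M)\big)\sqrt{M(r_h,s_{h+1}\mid x_h)}$.

**Output:** $\hat\pi=\pi_t$ for a uniformly random $t$.

---

We first state the limit that applies to every algorithm.

### 3.1 Minimax Lower-bound

**Theorem 3.1 (Minimax lower-bound).** There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $C\ge8$, $\alpha\le1/2$, $\epsilon\in[0,1)$ and $n,N\ge1$. Put $\Lambda=\log(nCH/\alpha)$ and suppose $d\ge\Lambda^2/c$. Then there are classes $\mathcal M_h$ such that every algorithm, on some instance satisfying Assumptions 2.1–2.3 with an optimal comparator $\pi^*$, has

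$$\mathbb E\,\mathrm{SubOpt}(\hat\pi,\pi^*)\ge c\min\left\{H,\ CH^2\epsilon+CH^2\sqrt{\frac d{\alpha N\Lambda}}+\sqrt{\frac{CH^3d}{\alpha n\Lambda}}\right\}.$$

The proof is in Appendix B. For the first term, the adversary deletes the only evidence of an action that cannot be guessed. For the third, it leaves about $CH/\alpha$ plausible actions in each of $d/\Lambda$ states, and these must be tested online.

The second term uses the adversary's view of the sample. Suppose $k$ clean tuples point to the true model. The adversary finds decoy models that happen to agree with a few of these tuples. It then inserts tuples until every decoy is supported by $k$ of them as well. Since the decoys share their support, $m$ tuples can support more decoys than the learner can test, as long as $k^2\lesssim md/\Lambda$. This is the threshold of the Johnson bound in list decoding.

**Remark 3.1 (Neither source suffices alone).** Taking $n=1$ shows that the offline data alone leaves an $\Omega(H)$ gap for every $N$. Without offline data, $e^{\Omega(d)}$ episodes may be needed. Some lower bound on $d$ in terms of $\log n$ is unavoidable in Theorem 3.1, since otherwise the learner can try the optimal policy of every model.

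### 3.2 Robust Learning with a Model Class

**Theorem 3.2 (Upper-bound).** Under Assumptions 2.1–2.3, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le 2CH^2\epsilon+\frac{9CH^2}{\alpha K}+20HKd\left(\frac1n+\frac{CH}N\right).$$

Consequently, the minimax suboptimality is

$$O\left(CH^2\epsilon+CH^2\sqrt{\frac d{\alpha N}}+\sqrt{\frac{CH^3d}{\alpha n}}\right).$$

The proof rests on an elementary inequality, which takes the place of the elliptical potential lemma.

**Lemma 3.1 (Outliers are rare).** If $Y_0,\dots,Y_K$ are i.i.d. with values in $[0,1]$, then

$$\mathbb E\Big(Y_0-\sum_{j=1}^KY_j^2\Big)_+\le\frac1{K+1}.$$

So a model drawn from $q_h$ gains at most $1/K$ on average from an anchor, wherever the anchor lies. In particular, fake anchors cannot shift much weight. On the other hand, the true model gains whenever the bonus is too small to cover it. Its weight cannot exceed one, so this cannot happen often.

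To make this precise, let $q_{t,h}$ be the weights at the start of episode $t$. For an input $x$ of step $h$, define the *optimism deficit*

$$G_t(x)=\mathbb E_{M_0,\dots,M_K\sim q_{t,h}}\Big(\Delta_x(M_h^*,M_0)-\sum_{j=1}^K\Delta_x(M_j,M_0)^2\Big)_+ ,\tag{1}$$

and let $\bar G=\frac1n\sum_tG_t$. Both take values in $[0,1]$.

**Lemma 3.2 (Optimism on the anchors).** Under Assumptions 2.1 and 2.2, suppose the anchors are drawn independently from any fixed distribution $\rho$. Then

$$\mathbb E\,\rho[\bar G]\le\frac4K,\qquad \mathbb E\,\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le CH^2\,\mathbb E\,\nu[\bar G]+\frac{H^2}{4K}+\frac{20HKd}n .$$

It remains to pass from $\rho$ to $\nu$. Because $\bar G$ is nonnegative, inserted tuples cannot cancel a deficit on the clean ones. They can only dilute it by the factor $\alpha$. Appendix C gives the details.

**Remark 3.2 (Origins of the method).** Disagreement bonuses are common in practice (Pathak et al., 2019), and Li et al. (2023) showed empirically that optimistic labels on prior data speed up exploration. Tilting a posterior toward optimism is the idea of feel-good posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022). There the tilt favors models of high value, and the analysis needs a decoupling coefficient. Seeking disagreement on unlabeled inputs appears in Goldwasser et al. (2020). Our tilt is also related to the multiplicative-weights reduction of label spaces by Cohen et al. (2025). We control mixtures through finite ensembles, as in Schapire et al. (1998).

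Algorithm 1 does not use $\epsilon$, and its one parameter can be tuned online.

**Theorem 3.3 (Agnostic learning).** There is an algorithm whose only inputs are $D$, $n$, $d$ and the classes $\mathcal M_h$, such that under Assumptions 2.1–2.3, for all $\alpha,\epsilon,N$ and every comparator,

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi,\tilde\pi)= O\left(CH^2\epsilon+CH^2\sqrt{\frac d{\alpha N}}+\log(2n)\sqrt{\frac{CH^3d}{\alpha n}}\right).$$

**Remark 3.3 (Using the labels when they are good).** The algorithm of Theorem 3.3 selects from a short list of policies by rollouts. Take any offline algorithm that needs an upper bound on the fraction of replaced tuples, and add to the list its outputs for the bounds $0,1/|D|,2/|D|,4/|D|,\dots$. The selected policy then also inherits that algorithm's guarantee at twice the true fraction, up to an additive $\tilde O(H/\sqrt n)$.

We next consider an adversary that cannot tailor its inputs to the clean sample.

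**Assumption 3.1 (Oblivious contamination).** $D$ consists of $\lfloor N/\alpha\rfloor$ tuples with arbitrary labels. Their inputs are i.i.d. from a distribution $\rho$ with $\sum_x\big(\nu(x)-\rho(x)/\alpha\big)_+\le\epsilon$.

With $\epsilon=0$ this is Huber's model for the inputs, with clean fraction $\alpha$.

**Theorem 3.4 (Oblivious adversary).** Under Assumptions 2.1, 2.2 and 3.1, there is an algorithm with

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi,\tilde\pi)=O\left(CH^2\epsilon+\frac{CH^2d}N+\sqrt{\frac{CH^3d}{\alpha n}}\right).$$

Conversely, Theorem 3.1 holds under Assumption 3.1 with its middle term replaced by $CH^2d/(N\Lambda)$.

**Remark 3.4 (Adaptive vs. oblivious poisoning).** Let $\epsilon=0$ and aim for error $\eta H$, with a sufficient polynomial online budget. An oblivious adversary requires $N=\tilde\Theta(CHd/\eta)$ clean tuples, regardless of $\alpha$. An adaptive one requires $N=\tilde\Theta\big(C^2H^2d/(\alpha\eta^2)\big)$. A polynomial separation between the two adversaries was previously found for mean testing by Canonne et al. (2023).

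**Remark 3.5 (State-only logs).** Pairing every logged state with every action amounts to replacing $\alpha$ by $\alpha/|\mathcal A|$. So Theorem 3.2 also applies to contaminated logs of states alone, with $C$ the concentrability of states.

### 3.3 Robust Learning without a Model Class

Linear MDPs need not have a small model class. They do satisfy the following closure condition, used by Wang et al. (2020).

**Assumption 3.2 (Closure under all backups).** The learner knows finite classes $\mathcal F_h$ of $[0,H]$-valued functions with $\sum_h\log|\mathcal F_h|\le d$. For every $V:\mathcal S_{h+1}\to[0,H-h]$, some $f\in\mathcal F_h$ satisfies $\|f-\mathbb B_hV\|_\infty\le\zeta H$.

By covering the weight vectors, a linear MDP of dimension $p$ with the usual norm bounds has $d=O(Hp\log(p/\zeta))$. A $k$-sparse one has $d=O(Hk\log(p/\zeta))$. Without offline data, even $k=1$ can require $\Omega(p)$ episodes.

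**Theorem 3.5 (Model-free learning).** Let $\eta\in(0,H]$ and $\delta\in(0,1/2)$, and set

$$K=\left\lceil\frac{CH^2}{\alpha\eta}\right\rceil,\qquad T=\left\lceil\frac{H^4\log|\mathcal A|}{\eta^2}\right\rceil,\qquad \ell=d+\log\frac{HT}\delta .$$

Suppose Assumptions 2.2, 2.3 and 3.2 hold with $\zeta\le1/K$ and $N\ge CH^2K\ell/\eta$. Then Algorithm 2 in Appendix D uses $O\big(CH^9\ell\log|\mathcal A|/(\alpha\eta^4)\big)$ episodes, and with probability at least $1-\delta$,

$$\mathrm{SubOpt}(\hat\pi,\tilde\pi)=O(\eta+CH^2\epsilon).$$

Algorithm 2 is an optimistic natural policy gradient method (Cai et al., 2020; Liu et al., 2023) whose bonus comes from Lemma 3.1. It needs an upper bound on $C/\alpha$, but not $\epsilon$.

One might hope to assume only *Bellman completeness*: $\mathbb B_h(\max_af(\cdot,a))\in\mathcal F_h$ for all $f\in\mathcal F_{h+1}$, where $\mathcal F_{H+1}=\{0\}$. This suffices for online RL under coverability (Xie et al., 2023). It fails here.

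**Theorem 3.6 (Bellman completeness is not enough).** For every even $H\ge4$ there are a family of MDPs with two actions, and classes with $|\mathcal F_h|\le2^{H/2}$ that are Bellman complete for every member, such that the following holds. Under oblivious contamination with $\alpha=1/2$, $\epsilon=0$, $C=1$ and any $N$, every algorithm with $n+1\le2^{H/2}/8$ has $\mathbb E\,\mathrm{SubOpt}(\hat\pi,\pi^*)\ge1/2$ on some member.

## 4 Discussions and Conclusion

A dataset that covers a good policy makes exploration tractable even if none of its labels, and few of its inputs, can be trusted. With online access, false data raises the sample complexity by a polynomial factor, and only missing data causes lasting error. Several questions remain.

1. Our results are statistical. Both algorithms enumerate their classes, and we do not know whether a regression oracle would suffice.
2. The model-free rate is polynomial but does not match Theorem 3.1.
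3. When only a small fraction of tuples is inserted or relabeled, the labels are useful too. We have not determined the exact rate in that regime.
4. We assume clean online episodes. The optimal rate when both sources are corrupted is open.

## References

- Agarwal, A., M. Dudík, S. Kale, J. Langford, and R. Schapire (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- Agarwal, A. and T. Zhang (2022). Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. *NeurIPS*.
- Amortila, P., D. Foster, N. Jiang, A. Sekhari, and T. Xie (2024). Harnessing density ratios for online reinforcement learning. *ICLR*.
- Cai, Q., Z. Yang, C. Jin, and Z. Wang (2020). Provably efficient exploration in policy optimization. *ICML*.
- Canonne, C., S. Hopkins, J. Li, A. Liu, and S. Narayanan (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. *FOCS*.
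- Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. *STOC*.
- Cohen, A., L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang (2025). Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. *Preprint*.
- Goldwasser, S., A. Kalai, Y. Kalai, and O. Montasser (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- Kakade, S. and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Li, Q., J. Zhang, D. Ghosh, A. Zhang, and S. Levine (2023). Accelerating exploration with unlabeled prior data. *NeurIPS*.
- Liu, Q., G. Weisz, A. György, C. Jin, and C. Szepesvári (2023). Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. *NeurIPS*.
- Pathak, D., D. Gandhi, and A. Gupta (2019). Self-supervised exploration via disagreement. *ICML*.
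- Ross, S. and J. A. Bagnell (2012). Agnostic system identification for model-based reinforcement learning. *ICML*.
- Schapire, R., Y. Freund, P. Bartlett, and W. S. Lee (1998). Boosting the margin. *Annals of Statistics*.
- Song, Y., J. A. Bagnell, and A. Singh (2024). Hybrid reinforcement learning from offline observation alone. *ICML*.
- Song, Y., Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, and W. Sun (2023). Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*.
- Tran, N. P., A. Nika, G. Radanovic, L. Tran-Thanh, and D. Mandal (2026). Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.
- Uehara, M. and W. Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Wang, R., R. Salakhutdinov, and L. Yang (2020). Reinforcement learning with general value function approximation. *NeurIPS*.
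- Xie, T., D. Foster, Y. Bai, N. Jiang, and S. Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Ye, C., J. He, Q. Gu, and T. Zhang (2024). Towards robust model-based reinforcement learning against adversarial corruption. arXiv:2402.08991.
- Ye, C., R. Yang, Q. Gu, and T. Zhang (2023). Corruption-robust offline reinforcement learning with general function approximation. arXiv:2310.14550.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.
- Zhang, X., Y. Chen, X. Zhu, and W. Sun (2021a). Corruption-robust offline reinforcement learning. arXiv:2106.06630.
- Zhang, X., Y. Chen, X. Zhu, and W. Sun (2021b). Robust policy gradient against strong data corruption. arXiv:2102.05800.

# Appendices

## A Basics

**Lemma A.1 (Value difference; Cai et al., 2020).** Let $\hat Q_h$ be bounded functions and $\pi$ a policy. Put $\hat V_h(s)=\langle\hat Q_h(s,\cdot),\pi_h(\cdot\mid s)\rangle$ and $\hat V_{H+1}=0$. For $x$ of step $h$, let $\iota(x)=(\mathbb B_h\hat V_{h+1})(x)-\hat Q_h(x)$. Then

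$$\mathrm{SubOpt}(\pi,\tilde\pi)=\sum_h\mathbb E_{\tilde\pi}\big\langle\hat Q_h(s_h,\cdot),(\tilde\pi_h-\pi_h)(\cdot\mid s_h)\big\rangle+\sum_h\mathbb E_{\tilde\pi}\,\iota(x_h)-\sum_h\mathbb E_\pi\,\iota(x_h).$$

*Proof.* For any policy $\pi'$, telescoping gives

$$\sum_h\mathbb E_{\pi'}\iota(x_h)=V^{\pi'}-\mathbb E\hat V_1(s_1)-\sum_h\mathbb E_{\pi'}\big[\hat Q_h(x_h)-\hat V_h(s_h)\big].$$

Subtract the case $\pi'=\pi$, in which the last sum vanishes, from the case $\pi'=\tilde\pi$. ∎

**Lemma A.2 (From corrupted data to $\nu$).** Let $\mathcal G$ be a fixed finite class of $[0,1]$-valued functions of the input. Under Assumption 2.3, let $\rho$ be the empirical distribution of the inputs in $D$. There is a random variable $\Xi$ with $\mathbb Ee^\Xi\le|\mathcal G|$ such that every $G$ in the convex hull of $\mathcal G$ satisfies

$$\nu[G]\le2\epsilon+\frac{2\rho[G]}\alpha+\frac{2\Xi}N .$$

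In particular $\mathbb E\,\Xi\le\log|\mathcal G|$, and $\Xi\le\log(|\mathcal G|/\delta)$ with probability at least $1-\delta$.

*Proof.* Let $\Xi=\max_{g\in\mathcal G}\big(N\nu[g]/2-\sum_ig(\tilde x_i)\big)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp(-\sum_ig(\tilde x_i))\le e^{-N\nu[g]/2}$. Summing over $g$ gives $\mathbb Ee^\Xi\le|\mathcal G|$.

By linearity, $N\nu[G]/2\le\sum_iG(\tilde x_i)+\Xi$ on the convex hull. Deleted tuples contribute at most $\epsilon N$ to this sum. The other clean inputs appear in $D$, so they contribute at most $|D|\rho[G]\le N\rho[G]/\alpha$. ∎

**Lemma A.3 (Least squares).** Let $(x_i,y_i)_{i\le m}$ be i.i.d. with $x_i\sim P$, $y_i\in[0,1]$ and regression function $f^*$. Let $\mathcal F$ be a finite class of $[0,1]$-valued functions, one of which is within $\zeta$ of $f^*$ in sup norm. Let $\hat f$ minimize the empirical squared loss over $\mathcal F$, let $P_m$ be the empirical law of the $x_i$, and let $u=\log(2|\mathcal F|/\delta)/m$. With probability at least $1-\delta$:

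1. $P[(\hat f-f^*)^2]\lesssim\zeta^2+u$.
2. For all $f,f'\in\mathcal F$, each of $P[(f-f')^2]$ and $P_m[(f-f')^2]$ is at most twice the other plus $O(u)$.

*Proof.* This is standard. The excess loss $(f-y)^2-(f^*-y)^2$ lies in $[-1,1]$, has mean $P[(f-f^*)^2]$, and has variance at most four times its mean. The variable $(f-f')^2$ lies in $[0,1]$ and has variance at most its mean. Apply Bernstein's inequality and a union bound. ∎

## B Proof of the Minimax Lower-bound

Put $W=CH$, so that Assumption 2.2 reads $\Pr^{\pi^*}(x)\le W\nu(x)$. It suffices to prove each term of Theorem 3.1 separately, truncated at $H$. In each case we draw the model at random and bound the average suboptimality.

All constructions share one template.

- The state at step 1 is a *context*, and the reward at step 1 is zero.
- The first action leads to one of two absorbing states. *Win* pays 1 per step and *lose* pays 0. The classes for $h\ge2$ are singletons.
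- A special context $\perp$ loses under every action. The policy $\pi^*$ plays action 1 in $\perp$, *win* and *lose*.
- For each $h\ge2$, $\nu$ puts mass $1/(4(H-1))$ on each of $(h,\textit{win},1)$ and $(h,\textit{lose},1)$. This is enough coverage because $W\ge8H$.
- The remaining mass $1/2$ is on step 1. Whatever is not assigned below goes to $(1,\perp,1)$, which receives at least $1/4$ whenever $\perp$ can occur.

Tuples at $\perp$ or at later steps say nothing about the model, and we call them *blank*. The suboptimality is $H-1$ times the loss in winning probability.

### B.1 The deletion term

Let $p=\min\{1,W\epsilon/4\}$ and assume $\epsilon>0$. The context is $s$ with probability $p$ and $\perp$ otherwise. There are $4(n+1)$ actions, and in $s$ only a uniformly random action $\theta$ wins. Set $\nu(1,s,\theta)=p/W$.

By Markov's inequality, with probability at least $3/4$ at most $\epsilon N$ clean tuples have context $s$. The adversary then deletes them all, and $D$ is independent of $\theta$. In $n$ episodes and one final guess, the learner finds $\theta$ with probability at most $1/4$. The average suboptimality is therefore at least $(H-1)p/2$, which is of order $\min\{H,CH^2\epsilon\}$.

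### B.2 The offline sample term

Set

$$L=10(n+1),\qquad A=L^3,\qquad \tau=\left\lfloor\frac d{2\log A}\right\rfloor,\qquad m=\lfloor N/\alpha\rfloor-N,$$

and let $\Theta$ be a set of size $\lfloor e^d\rfloor$. We have $\log L\le\Lambda$, $m\ge N$ and $m\ge N/(3\alpha)$. Since $d\ge\Lambda^2/c$ with $c$ small, we also have $\tau\gtrsim d/\Lambda$ and

$$L^22^{-\tau}<1,\qquad L\sqrt{\frac{A^\tau}{|\Theta|-L}}\le\frac1{10}.\tag2$$

**The instance.** Let $p=\min\{1,W\sqrt{m\tau/6}/(10N)\}$. With probability $p$ the context is a uniformly random function $s:\Theta\to[A]$, and otherwise it is $\perp$. The model is a uniformly random $\theta\in\Theta$, and the only winning action in context $s$ is $s(\theta)$. The distribution $\nu$ spreads mass $p/W$ uniformly over the inputs $(1,s,s(\theta))$.

Let $k\le N\le m$ be the number of clean tuples that are not blank. By Markov's inequality, $k^2\le m\tau/6$ with probability at least $9/10$. We condition on such a value of $k$. For other values the adversary does nothing.

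**A design.** Two independent uniform $k$-subsets of $[m]$ share at least $\tau$ points with probability at most

$$\binom k\tau\Big(\frac km\Big)^\tau\le\Big(\frac{ek^2}{m\tau}\Big)^\tau\le2^{-\tau}.$$

By (2), we can therefore fix $k$-subsets $I_1,\dots,I_L$ of $[m]$ whose pairwise intersections have size at most $\tau$.

**A symmetric experiment.** Draw distinct $\theta_1,\dots,\theta_L\in\Theta$ uniformly, and draw independent uniform actions $a_1,\dots,a_m$. Build contexts $s_1,\dots,s_m$ by setting $s_i(\theta_j)=a_i$ whenever $i\in I_j$, and drawing all other values independently and uniformly. Let $X=(s_i,a_i)_{i\le m}$, with every pair labeled *win*. Finally, draw $J\in[L]$ uniformly and independently, and declare $\theta_J$ the true model. Put

$$Y=\big(\theta_J,(s_i,a_i)_{i\in I_J}\big).$$

We claim that the law of $Y$ is within total variation $1/10$ of the real joint law of the model and its $k$ non-blank tuples.

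View the $k$ contexts as the rows of a matrix with columns indexed by $\Theta$. Under both laws the true model and the actions are independent and uniform, and the true model's column equals the vector of actions. Condition on these and on $J$. Under the real law, the other columns are independent and uniform. Under the symmetric law, $L-1$ randomly placed columns are each forced to equal the actions on a fixed set of at most $\tau$ rows.

Force these columns one at a time, conditioning on the positions of the earlier ones. Each step picks one of $R\ge|\Theta|-L$ uniform columns and fixes $u\le\tau$ of its entries. The likelihood ratio of this step is $A^u/R$ times the number of columns that match on those entries. It has mean 1 and variance at most $A^u/R$, so the step costs at most $\sqrt{A^\tau/R}$ in total variation. The claim follows from (2).

**The adversary.** It treats the real model and non-blank tuples as the value of $Y$, and samples $(J,X)$ from the conditional law in the symmetric experiment. It then inserts the tuples of $X$ indexed outside $I_J$. If that value of $Y$ has probability zero, it does nothing.

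This uses only insertions, and $|D|\le N+m\le N/\alpha$. By the claim, the joint law of the model and the non-blank part of $D$ is within $1/10$ of that of $(\theta_J,X)$.

**The learner.** Work in the symmetric experiment, where $J$ is independent of $(X,\theta_1,\dots,\theta_L)$. Treat the evaluation of $\hat\pi$ on a fresh context other than $\perp$ as episode $n+1$, and draw all online contexts in advance.

With probability at least $1-(n+1)L^2/A=9/10$, each of these contexts other than $\perp$ is injective on $\{\theta_1,\dots,\theta_L\}$. Each action then wins for at most one value of $J$. Before the first win, the feedback is the same for all $J$. So some episode wins with probability at most $(n+1)/L=1/10$.

Adding the four terms of size $1/10$, in the real experiment $\hat\pi$ wins on a fresh context other than $\perp$ with probability at most $2/5$. The average suboptimality is at least

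$$\frac35(H-1)p\gtrsim\min\left\{H,\ CH^2\sqrt{\frac d{\alpha N\Lambda}}\right\}.$$

### B.3 The online sample term

We hide the contextual bandit of Agarwal et al. (2012) behind insertions. Let $B=\lfloor W/2\rfloor$, $R=\lfloor1/(2\alpha)\rfloor$, $A=RB$ and $S=\lfloor d/\log A\rfloor$. There are $S$ equally likely contexts, and the action set is $[R]\times[B]$. Each context $s$ has an independent uniform special action $(i_s,j_s)$. It wins with probability $1/2+\gamma$, where

$$\gamma=\tfrac18\min\big\{1,\sqrt{SA/n}\big\}.$$

All other actions win with probability $1/2$. The class has $A^S\le e^d$ models. Set $\nu(1,s,(i_s,j))=1/(2SB)$ for all $s$ and $j$. The coverage ratio is $2B\le W$.

The adversary completes each clean tuple with input $(1,s,(i_s,j))$ to $2R$ tuples, one for each $i\in[R]$ and each outcome. Then $|D|\le N/\alpha$, and $D$ is independent of the model.

Fix a context $s$ and the special actions of the other contexts. Let $P_a$ be the law of the interaction when $a$ is special in $s$. Let $P_0$ be its law when no action is special in $s$, with the same law for $D$. If $n_a$ counts the online plays of $(s,a)$, then

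$$\mathrm{KL}(P_0\|P_a)\le4\gamma^2\,\mathbb E_0n_a,\qquad \sum_a\mathbb E_0n_a=n/S .$$

By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_aP_a\big(\hat\pi(s)=a\big)\le\frac1A+\sqrt{\frac{2\gamma^2n}{SA}}\le\frac12 .$$

So the average suboptimality is at least $(H-1)\gamma/2$. Since $SA\gtrsim CHd/(\alpha\Lambda)$, this gives the third term and proves Theorem 3.1. ∎

### B.4 The lower-bound in Theorem 3.4

For the deletion term, use the instance of B.1. Obtain $\rho$ from $\nu$ by moving the mass $p/W\le\epsilon$ to $(1,\perp,1)$.

For the online term, use the instance of B.3. Redraw the first coordinate of the action and the outcome uniformly in every step-1 tuple. Then $\rho\ge\nu/R\ge\alpha\nu$, and $D$ is again independent of the model.

For the middle term, take $A=4(n+1)$ actions, $S=\lfloor d/\log A\rfloor$ and $p=\min\{1,SW/(2N)\}$. There are $S$ contexts of probability $p/S$ each, and $\perp$ has probability $1-p$. Context $s$ has one independent uniform winning action $\theta_s$. Set $\nu(1,s,\theta_s)=p/(SW)$ and $\rho=\alpha\nu+(1-\alpha)\delta_{(1,\perp,1)}$.

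The expected number of tuples with context $s$ is at most $1/2$, so with probability at least $1/2$ there are none. In that case, as in B.1, the learner finds $\theta_s$ with probability at most $1/4$. The average suboptimality is at least $3(H-1)p/8\gtrsim\min\{H,CH^2d/(N\Lambda)\}$. ∎

## C Proof of Upper-bounds

**Proof of Lemma 3.1.** Let $\Sigma=\sum_{j=0}^KY_j^2$. If $\Sigma>0$, then for each $i$,

$$\Big(Y_i-\sum_{j\ne i}Y_j^2\Big)_+=(Y_i+Y_i^2-\Sigma)_+\le(2Y_i-\Sigma)_+\le\frac{Y_i^2}\Sigma ,$$

where the last step follows from $(Y_i-\Sigma)^2\ge0$. So these $K+1$ terms sum to at most 1, which also holds if $\Sigma=0$. By symmetry they have equal expectations. ∎

**Proof of Lemma 3.2.** For $x$ of step $h$, let $e_t(x)=\mathbb E_{M\sim q_{t,h}}\Delta_x(M,M_h^*)^2$. Write $x_{t,h}$ and $o_{t,h}$ for the input and label seen at step $h$ of episode $t$, and $g_{t,h}$ for the function in Step 3.

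*Step 1: the weight of the true model.* Define

$$Z_{t,h}=\sum_Mq_{t,h}(M)\big(1+g_{t,h}(M)\big)\sqrt{\frac{M(o_{t,h}\mid x_{t,h})}{M_h^*(o_{t,h}\mid x_{t,h})}} .$$

The update gives $q_{t+1,h}(M_h^*)=q_{t,h}(M_h^*)\,(1+g_{t,h}(M_h^*))/Z_{t,h}$. This weight starts at $1/|\mathcal M_h|$ and never exceeds 1. Take logarithms and sum over $t$ and $h$. Using $\log(1+g)\ge g/2$ on $[0,1]$ and $-\log Z\ge1-Z$, we get

$$\sum_{t,h}\Big(\tfrac12g_{t,h}(M_h^*)+1-Z_{t,h}\Big)\le d .\tag3$$

The random draws of Step 3 are independent of episode $t$, given the past. Condition on the past, on those draws, and on episode $t$ up to $x_{t,h}$. The label then has law $M_h^*(\cdot\mid x_{t,h})$. Any two distributions satisfy $\sum_o\sqrt{P(o)P'(o)}\le1-\mathrm{TV}(P,P')^2/2$. Hence the conditional mean of $Z_{t,h}$ is at most

$$1+\mathbb E_{M\sim q_{t,h}}g_{t,h}(M)-\tfrac12e_t(x_{t,h}).$$

Next fix the anchor $z$ and $M_0$, and apply Lemma 3.1 to the law of $\Delta_z(M,M_0)$ under $M\sim q_{t,h}$. An anchor affects only one step, so

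$$\mathbb E\sum_h\mathbb E_{M\sim q_{t,h}}g_{t,h}(M)\le\frac\beta K .$$

By (1), we also have $\mathbb E\sum_hg_{t,h}(M_h^*)=\beta\,\mathbb E\,\rho[G_t]$. Taking expectations in (3) now gives

$$\frac{\beta n}2\,\mathbb E\,\rho[\bar G]+\frac12\,\mathbb E\sum_{t,h}e_t(x_{t,h})\le d+\frac{\beta n}K=2d .$$

Both terms on the left are nonnegative, and $\beta n=Kd$. Therefore

$$\mathbb E\,\rho[\bar G]\le\frac4K,\qquad\mathbb E\sum_{t,h}e_t(x_{t,h})\le4d .\tag4$$

*Step 2: Bellman errors.* Let $\iota_t$ be the error of Lemma A.1 in episode $t$. Since $r+\hat V_{h+1}\in[0,H]$, every $M$ satisfies

$$\big|(\mathbb B^M\hat V_{h+1}-\mathbb B_h\hat V_{h+1})(x)\big|\le H\Delta_x(M,M_h^*).$$

If $\hat Q_h(x)=H-h+1$, then $\iota_t(x)\le0$. Otherwise, with $M_0,\dots,M_K\sim q_{t,h}$,

$$\iota_t(x)\le H\,\mathbb E\,\Delta_x(M_h^*,M_0)-\Gamma_h(x)=H\,\mathbb E\Big[\Delta_x(M_h^*,M_0)-\sum_{j=1}^K\Delta_x(M_j,M_0)^2\Big].$$

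In both cases,

$$\iota_t(x)\le HG_t(x).\tag5$$

In the other direction, the triangle inequality gives $\Gamma_h\le4HKe_t$. Also $\Delta\le1/(4K)+K\Delta^2$ for every real $\Delta$. Hence

$$-\iota_t(x)\le H\,\mathbb E\,\Delta_x(M_0,M_h^*)+\Gamma_h(x)\le\frac H{4K}+5HKe_t(x).\tag6$$

*Step 3: suboptimality.* Since $\pi_t$ is greedy, the first sum in Lemma A.1 is nonpositive. By (5), (6), Assumption 2.2 and $G_t\ge0$,

$$\mathrm{SubOpt}(\pi_t,\tilde\pi)\le CH^2\nu[G_t]+\frac{H^2}{4K}+5HK\sum_h\mathbb E_{\pi_t}e_t(x_h).$$

Average over $t$, take expectations, and use (4). ∎

**Proof of Theorem 3.2.** Choose $K+1$ models for every step. The expression inside the expectation in (1) then defines one function on all inputs. These functions form a class $\mathcal G$ that does not depend on the data, with $\log|\mathcal G|\le(K+1)d\le2Kd$. The function $\bar G$ lies in its convex hull.

Apply Lemma 3.2 conditionally on the clean and corrupted datasets, and combine it with Lemma A.2:

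$$\mathbb E\,\nu[\bar G]\le2\epsilon+\frac8{\alpha K}+\frac{4Kd}N .$$

Substituting into Lemma 3.2 and using $C/\alpha\ge1$ gives the first bound.

For the second, let $u=CH/\alpha\ge1$ and $v=d(1/n+CH/N)$. The first bound reads $2CH^2\epsilon+H(9u/K+20Kv)$. If $uv\ge1/4$, the claim holds for any policy, since suboptimality is at most $H$. Otherwise $\sqrt{u/v}\ge1$, so some power of two $K$ lies in $[\sqrt{u/v},2\sqrt{u/v}]$. It is admissible because $Kd/n\le Kv\le2\sqrt{uv}\le1$. It gives the bound $2CH^2\epsilon+49H\sqrt{uv}$. ∎

**Proof of Theorem 3.3.** Let $J=\lceil\log_2(2n)\rceil$ and $n'=\lfloor n/(2J)\rfloor$. If $n'<d$, the bound is trivial. Otherwise, run Algorithm 1 with budget $n'$ for each power of two $K\le n'/d$. There are at most $J$ of these. Evaluate each output on $n'$ fresh episodes, and return the one with the best average return.

By Hoeffding's lemma, the expected largest evaluation error is at most $H\sqrt{\log(2J)/(2n')}$. The selection loses at most twice this amount against every candidate. The proof of Theorem 3.2 shows that, unless the bound is trivial, some candidate attains that theorem's second bound with $n'$ in place of $n$. ∎

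**Proof of the upper-bound in Theorem 3.4.** Let $N'=\lfloor N/\alpha\rfloor$ and

$$K=\left\lfloor\min\left\{\sqrt{\frac{CHn}{\alpha d}},\ \frac{N'}{6d}\right\}\right\rfloor .$$

Unless the claimed bound is trivial, $1\le K\le n/d$. Run Algorithm 1, but draw anchors from $D$ without replacement, so that they are i.i.d. from the population $\rho$. If they run out, return any policy.

The number of anchors requested is binomial with mean $Kd\le N'/6$. By the Chernoff bound they run out with probability at most $2^{-N'}\le1/N$. At an additive cost of $H/N$, we may therefore assume an infinite supply and apply Lemma 3.2. Assumption 3.1 gives $\nu[\bar G]\le\epsilon+\rho[\bar G]/\alpha$. Hence

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le CH^2\epsilon+\frac{5CH^2}{\alpha K}+\frac{20HKd}n+\frac HN .$$

Substituting $K$ finishes the proof. ∎

## D Proof of the Model-free Result

Let $m=\lceil KH^2\ell/\eta\rceil$, $\lambda=\sqrt{\log|\mathcal A|/(H^2T)}$ and $b=c_0(K^{-2}+\ell/m)$, where $c_0$ is a large absolute constant. Let $D_h$ be the multiset of step-$h$ inputs in $D$.

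---

**Algorithm 2** Anchored Policy Gradient

Start with the uniform policy $\pi_1$. For $t=1,\dots,T$, set $\hat V_{H+1}=0$ and do the following for $h=H,\dots,1$:

1. Run $\pi_t$ for $m$ fresh episodes and keep their step-$h$ tuples. Let $P_m$ be the empirical law of their inputs. Fit $\hat f\in\mathcal F_h$ to the targets $r+\hat V_{h+1}(s')$ by least squares.
2. Let $\mathcal E$ be the set of functions $e=|f-\hat f|/H$ with $f\in\mathcal F_h$ and $P_m[e^2]\le b$.
3. Find a distribution $\sigma$ over $(e_1,\dots,e_K)\in\mathcal E^K$ such that
$$\sum_{z\in D_h}\mathbb E_\sigma\Big(e(z)-\sum_je_j(z)^2\Big)_+\le\frac{|D_h|}K\qquad\text{for all }e\in\mathcal E.\tag7$$
4. Set $\Gamma_h=H\,\mathbb E_\sigma\sum_je_j^2$, $\ \hat Q_h=\min\{H-h+1,\hat f+\Gamma_h\}$ and $\hat V_h(s)=\langle\hat Q_h(s,\cdot),\pi_{t,h}(\cdot\mid s)\rangle$.
5. Set $\pi_{t+1,h}(a\mid s)\propto\pi_{t,h}(a\mid s)\exp(\lambda\hat Q_h(s,a))$.

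**Output:** the uniform mixture of $\pi_1,\dots,\pi_T$.

---

**Proof of Theorem 3.5.** First, Step 3 is always feasible. Consider the finite zero-sum game in which one player picks $e$, the other picks $(e_1,\dots,e_K)$, and the payoff is $\sum_{z\in D_h}(e(z)-\sum_je_j(z)^2)_+$. Against a mixed strategy $q$ for $e$, the response $q^{\otimes K}$ has payoff at most $|D_h|/K$ by Lemma 3.1. The minimax theorem gives $\sigma$.

Each regression uses fresh episodes, so Lemma A.3 applies conditionally on the past. Take a union bound over all $t$ and $h$, with total failure probability $\delta/2$. Let $f^\circ\in\mathcal F_h$ be within $\zeta H$ of $\mathbb B_h\hat V_{h+1}$, and put $e^\circ=|f^\circ-\hat f|/H$. Since $\zeta\le1/K$, for large enough $c_0$ we obtain

$$e^\circ\in\mathcal E,\qquad \max_{e\in\mathcal E}\mathbb E_{\pi_t}e(x_h)^2\lesssim b,\qquad \mathbb E_{\pi_t}\big|\hat f-\mathbb B_h\hat V_{h+1}\big|(x_h)\lesssim H\sqrt b .$$

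We now bound the three sums of Lemma A.1.

*The learner's Bellman error.* We have $-\iota\le|\hat f-\mathbb B_h\hat V_{h+1}|+\Gamma_h$ and $\sqrt b\le1/K+Kb$. Therefore

$$-\sum_h\mathbb E_{\pi_t}\iota(x_h)\lesssim H^2\Big(\frac1K+Kb\Big)\lesssim\frac{H^2}K+\frac{H^2K\ell}m\lesssim\eta .$$

*The comparator's Bellman error.* On inputs of step $h$, let $G=\mathbb E_\sigma(e^\circ-\sum_je_j^2)_+$. As in (5), $\iota\le H(\zeta+G)$. Summing (7) over $h$ gives $\rho[G]\le1/K$.

The function $G$ is an average of functions determined by $K+2$ members of each $\mathcal F_h$. So Lemma A.2 applies with $\log|\mathcal G|\le(K+2)d$. With probability at least $1-\delta/2$, for all $t$,

$$\sum_h\mathbb E_{\tilde\pi}\iota(x_h)\le H^2\zeta+CH^2\nu[G]\lesssim\frac{H^2}K+CH^2\Big(\epsilon+\frac1{\alpha K}+\frac{K\ell}N\Big)\lesssim\eta+CH^2\epsilon .$$

*The policy updates.* At each state, Step 5 is exponential weights with gains in $[0,H]$. Its regret is at most $2H\sqrt{T\log|\mathcal A|}$. So the first sum of Lemma A.1, averaged over $t$, is at most $2H^2\sqrt{\log|\mathcal A|/T}\le2\eta$.

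Adding the three bounds proves the guarantee. The number of episodes is $THm$. ∎

## E Lower-bound under Bellman Completeness

**Proof of Theorem 3.6.** Let $H=2k$ and $R=k4^k$. An MDP is indexed by $\theta\in\{0,1\}^k$ and $\psi:[k]\times[R]\to\{0,1\}$, both drawn uniformly. All rewards are zero except at step $H$.

- *Steps $1,\dots,k$.* The agent starts *on track*. An on-track state at step $h$ shows a fresh uniform tag $u\in[R]$. The action $\psi(h,u)$ stays on track, and the other action leaves the track for good.
- *Steps $k+1,\dots,2k$, on track.* The agent sees a uniform index $i\in[k]$ and plays a bit $y$. The state then remains $(i,y)$. The final reward is $\mathbf 1\{y=\theta_i\}$.
- *Steps $k+1,\dots,2k$, off track.* The state records the actions played since step $k+1$. The final reward is 1 exactly when these $k$ actions spell $\theta$.

The optimal Q-function equals 1 at steps $h\le k$, so it depends only on $\theta$. Call it $Q^\theta$, and let $\mathcal F_h=\{Q_h^{\theta'}:\theta'\in\{0,1\}^k\}$. For $h<H$, rewards and transitions do not depend on $\theta$, so the backup of $Q_{h+1}^{\theta'}$ is $Q_h^{\theta'}$. At step $H$, the backup of $0$ is $Q_H^\theta$. Hence the classes are Bellman complete.

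Let $\pi^*$ follow $\psi$, then play $\theta_i$, and then play 0. It has value 1. Let $\nu$ be its averaged occupancy, so that $C=1$. The contaminated tuples are drawn from the equal mixture of the clean laws for $(\psi,\theta)$ and $(1-\psi,1-\theta)$. This satisfies Assumption 3.1 with $\alpha=1/2$ and $\epsilon=0$.

Under this mixture, the logged action at each of the first $k$ steps is uniform and stays on track. The logged bit $y$ is uniform and earns reward 1. So $D$ is independent of $(\psi,\theta)$.

Treat the evaluation of $\hat\pi$ as episode $n+1$, and draw all tags in advance. With probability at least $63/64$, no step shows the same tag twice. In that case each episode stays on track with probability $2^{-k}$.

Now consider a modified interaction in which the final reward is always zero. It agrees with the real one until some episode stays on track or spells $\theta$. In the modified interaction the actions are independent of $\theta$, so each episode spells $\theta$ with probability at most $2^{-k}$. The probability that any real episode earns a reward is therefore at most

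$$\frac1{64}+2(n+1)2^{-k}<\frac12 .$$

Hence $\mathbb E\,V^{\hat\pi}<1/2$, while $V^{\pi^*}=1$. ∎
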